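\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Po}{\mathcal P}
\newcommand{\Ev}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}

\title[Optimal weights and sample size of monotone schemes]
{Optimal weights and sample size of monotone probabilistic schemes
for Pucci's equation in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study monotone schemes for the Hamilton-Jacobi-Bellman equation of a
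driftless diffusion in $\R^d$ whose covariance is chosen freely between $I$
and $\Lambda I$, with $\Lambda>1$ fixed and $d\to\infty$. Akian and Fodjo
obtained monotone probabilistic schemes for every $\Lambda$ by means of
polynomial weights. We determine how far the cost of such schemes can be
lowered, in terms of two explicit quantities $n_d\asymp d^2$ and
$R_d\asymp\sqrt d\,S^{d/2}$, where $S$ is Specht's ratio.
The least relative variance of nonnegative weights attached to one
uncontrolled simulation is equivalent to $2e^{-2}R_d$, and is attained by
positive parts of quadratic forms. The number of Brownian increments whose
directions support a monotone consistent scheme has a sharp threshold at
$\frac12n_dR_d\log d$. No monotone consistent scheme, even an adaptive one,
uses fewer than $(\frac1{2e}-o(1))n_dR_d$ points per evaluation.
The exponential factor remains when the sample is renewed at each time step,
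with centered weights, and when the controls are shared among $e^{o(d^2)}$
simulations.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

Let $d\geq2$ and $\Lambda>1$. Denote by $\Sy_d$ the space of symmetric
$d\times d$ matrices, with the Loewner order, and set
\[ \A=\A_\Lambda:=\{A\in\Sy_d\mid I\leq A\leq\Lambda I\}\enspace . \]
We are interested in the problem of maximizing $\EE[\psi(\xi_T)]$, where
$d\xi_s=A_s^{1/2}dW_s$, $W$ is a $d$-dimensional Brownian motion, and the
control $(A_s)$ is progressively measurable with values in $\A$. The associated
Hamilton-Jacobi-Bellman (HJB) equation is Pucci's equation
\begin{equation}\label{HJB}
-\frac{\partial v}{\partial t}-\Ha(D^2v)=0,\quad v(T,\cdot)=\psi,
\qquad \Ha(\Gamma):=\frac12\max_{A\in\A}\tr(A\Gamma)\enspace .
\end{equation}
It has constant coefficients and its ellipticity ratio does not depend on $d$.
Any method designed for general diffusion control problems has to handle it.

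In~\cite{FTW}, Fahim, Touzi and Warin discretized fully nonlinear equations by
simulating one uncontrolled diffusion and multiplying by quadratic weights.
Their convergence proof relies on monotonicity, through~\cite{BS}, and
for~\eqref{HJB} this restricts them to $\Lambda\leq1+2/d$. In~\cite{GZZ}, Guo,
Zhang and Zhuo lifted this restriction for nearly diagonal covariances.
In~\cite{AF17,AF18}, Akian and Fodjo lifted it in general with weights of
higher degree, added an upwind weight for the drift, and estimated the time
discretization error. The error due to sampling was left for further study.
Since these methods are intended for large $d$, one may ask what monotonicity
costs there, and whether other weights or other simulations would cost less.

For finite differences, the obstruction to monotonicity goes back to Motzkin
and Wasow~\cite{MW}. The width of the stencil was studied
in~\cite{Kocan,Reisinger}. In~\cite{BZ}, Bonnans and Zidani described the cone
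of covariances that are consistent with a given stencil, and computed it in
several cases with $d\leq4$. In large dimension, the closest results that we
know concern polytopes approximating the set of all positive semidefinite
matrices of trace one. Aubrun and Szarek~\cite{AS} showed that
$e^{\Theta(d)}$ vertices are needed, and Fawzi~\cite{Fawzi} gave a lower bound
on the extension complexity. These results involve matrices with condition
number of order $d$, and leave the constant in the exponent undetermined.

Here, we obtain asymptotic equivalents, for fixed $\Lambda$ and $d\to\infty$.
Let
\begin{equation}\label{defS}
S=S(\Lambda):=\frac{(\Lambda-1)\Lambda^{1/(\Lambda-1)}}{e\log\Lambda},
\qquad \tau:=\frac1{\log\Lambda}-\frac1{\Lambda-1}\in(0,1)\enspace ,
\end{equation}
\begin{equation}\label{defR}
n_d:=\tau(1-\tau)d^2,\qquad
R_d:=(\log\Lambda)\sqrt{\pi\tau(1-\tau)d}\;S^{d/2}\enspace .
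\end{equation}
The number $S$ is Specht's bound~\cite{Specht} on the ratio between the
arithmetic and geometric means of numbers in $[1,\Lambda]$.

We first find, in every dimension, the uncontrolled simulation and the
nonnegative weights with the least relative variance. The optimal weights are
positive parts of quadratic forms, and so are second order analogues of the
upwind weight of~\cite{AF18}. Their relative variance is equivalent to
$2e^{-2}R_d$ (Theorem~\ref{th-weights}). For $\Lambda=2$, this is about
$0.165\sqrt d\,(1.0303)^d$, against at least $2^d/(2d)-1$ for the weights
of~\cite{AF18} with a standard Brownian simulation.

We next show that the number of Brownian increments whose directions support a
monotone consistent scheme has a sharp threshold at $\frac12n_dR_d\log d$
(Theorem~\ref{th-threshold}). No other choice of points saves more than a
factor of order $\log d$: every monotone consistent scheme uses at least
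$(\frac1{2e}-o(1))n_dR_d$ points (Theorem~\ref{th-lower} and
Corollary~\ref{cor-lower}). This holds even if the points are chosen
adaptively, or if the scheme is only almost monotone. The same bound holds for
the total size of a translation invariant scheme made of several monotone
stages, if the stages commute with constants and the scheme is exact on
quadratic functions. We do not know whether the factor $\log d$ can be saved.
This gap resembles the one between the bounds of Coxeter, Few and
Rogers~\cite{CFR} and of Rogers~\cite{Rogers} for coverings by equal balls.

Finally, we consider two features of the probabilistic max-plus method: the
renewal of the sample at each time step, and the use of several simulations.
We show that the first one, with centered weights, does not lower the
exponential factor, and that the second one does not either unless there are
$e^{cd^2}$ simulations (Theorem~\ref{th-robust}).

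The exponential factor by itself comes from a Chernoff bound. For the factors
in front of it, we rely on an inequality of Hayakawa, Lyons and
Oberhauser~\cite{HLO} on random convex hulls, and on a Brownian motion which
sticks to the constraints that it meets. This process is due to Lovett and
Meka~\cite{LM}, and was applied to quadratic forms by Klartag~\cite{Klartag} in
order to construct sphere packings. Our lower bounds concern the whole set $\A$
and use monotonicity. They do not apply to small finite sets of covariances,
nor to regression steps that destroy monotonicity.

Section~\ref{sec-AF} recalls the scheme of~\cite{AF18} and defines the
variance that we minimize. Section~\ref{sec-forms} gathers estimates on
Gaussian quadratic forms. They are applied to weights in
Section~\ref{sec-weights}, and to the number of points in
Section~\ref{sec-points}. Section~\ref{sec-maxplus} deals with renewed samples
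and multiple simulations.

\section{The weighted time discretization of Akian and Fodjo}\label{sec-AF}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$
for the operator and Frobenius norms. We set $x_+=\max(x,0)$, and denote by
$\Gamma_+,\Gamma_-\geq0$ the positive and negative parts of $\Gamma\in\Sy_d$.
Thus $2\Ha(\Gamma)=\Lambda\tr\Gamma_+-\tr\Gamma_-$. Let
$q_\Gamma(x)=\frac12x\tp\Gamma x$. Throughout, $w$ is a standard normal vector
of $\R^d$, $\theta=w/|w|$, and $U$ is a Haar distributed element of $SO(d)$.
Unless otherwise stated, $\Lambda$ is fixed, asymptotic notation refers to
$d\to\infty$, and $c,C$ are positive constants independent of $d$.

A \emph{weighted scheme} is an iteration $v^h(t,\cdot)=T_h(v^h(t+h,\cdot))$ with
\begin{equation}\label{weighted}
T_h(\phi)(x)=\phi(x)+\sup_{A\in\A}
\EE\big[(\phi(x+\sqrt h\,Y)-\phi(x))\Po_A(Y)\big]\enspace ,
\end{equation}
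where the random vector $Y$ does not depend on $A$, and the weights satisfy
\begin{equation}\label{moments}
\Po_A\geq0,\quad\EE[\Po_A(Y)]\leq1,\quad\EE[\Po_A(Y)Y]=0,\quad
\EE[\Po_A(Y)YY\tp]=A\enspace .
\end{equation}
The first two conditions give monotonicity and the last two give consistency.
The \emph{relative second moment} of the scheme is
\begin{equation}\label{defK}
K:=\sup_{A\in\A}\frac{\EE[\Po_A(Y)^2|Y|^4]}{(\tr A)^2}\enspace .
\end{equation}
If the expectation in~\eqref{weighted} is estimated from $N$ independent
samples and $\phi=|\cdot-x|^2$, the relative variance of the estimator for the
worst control is $(K-1)/N$. When the samples are used in antithetic pairs,
this $\phi$ gives the largest second moment among all functions with
$\|D^2\phi\|\leq2$.

Let us apply the scheme of~\cite{AF18} to~\eqref{HJB}. The simulated covariance
must lie below all elements of $\A$, and we take the largest possible one, $I$.
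We obtain~\eqref{weighted} with $Y=w$ and
\begin{equation}\label{AFweights}
\Po_A(w)=1+\frac1n\sum_j|\Sigma_j|^2
\left(\frac{(\Sigma_j\cdot w)^n}{m_n|\Sigma_j|^n}-1\right),\qquad n=4k+2\enspace .
\end{equation}
Here $m_n=\EE[w_1^n]$, and the $\Sigma_j$ are at most $d$ nonzero vectors such
that $\sum_j\Sigma_j\Sigma_j\tp=A-I$. These weights are nonnegative for all
$A\in\A$ if and only if $n\geq(\Lambda-1)d$.

\begin{lemma}\label{lem-AF}
If $n\geq(\Lambda-1)d$, the weights~\eqref{AFweights} satisfy
$K\geq2(1-1/\Lambda)^2\,2^{(\Lambda-1)d}/d$.
\end{lemma}
\begin{proof}
For $A=\Lambda I$, the $\Sigma_j$ are orthogonal and of length
$\sqrt{\Lambda-1}$. After a rotation,
$\Po_A(w)\geq\frac{\Lambda-1}{nm_n}\sum_jw_j^n$, so that
$\EE[\Po_A^2|w|^4]\geq(\Lambda-1)^2d\,m_{2n+4}/(nm_n)^2$. It remains to use
$m_{2n+4}\geq4n^2m_{2n}$ and
\[ \frac{m_{2n}}{m_n^2}=2^n\prod_{j=1}^{n/2}\Big(1-\frac1{4(2j-1)^2}\Big)
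\geq2^n\Big(1-\frac{\pi^2}{32}\Big)\geq2^{n-1}\enspace .\qedhere \]
\end{proof}

\section{Gaussian quadratic forms and their estimates}\label{sec-forms}

For a positive definite matrix $A$, define
\[ \hat A=\frac{dA}{\tr A},\qquad\kappa(A)=(\det\hat A)^{-1/2}\geq1,\qquad
\alpha(A)=\inf_{\Gamma\in\Sy_d,\ \tr(A\Gamma)=0}\PP(\theta\tp\Gamma\theta\geq0)
\enspace . \]
The number $\alpha(A)$ is the Tukey depth of $A/\tr A$ for the law of
$\theta\theta\tp$, that is, the least probability of a closed half-space
containing $A/\tr A$.

\begin{theorem}\label{th-depth}
Fix $\bar\Lambda>1$. There exists $c=c(\bar\Lambda)>0$ such that
$\alpha(A)\geq c/(\sqrt d\,\kappa(A))$ for all $d$ and all
$A\in\A_{\bar\Lambda}$. Moreover, along any sequence of such matrices with
$d\to\infty$ and $\liminf\|\hat A-I\|_F^2/d>0$, we have
\[ \alpha(A)\geq\frac{1-o(1)}{\sqrt\pi\,\|\hat A-I\|_F\,\kappa(A)}\enspace . \]
\end{theorem}

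The proof combines the usual exponential change of measure with the following
lemma.

\begin{lemma}\label{lem-unimodal}
Let $Q\in\Sy_d\setminus\{0\}$, $\zeta=w\tp Qw-\tr Q$ and
$\sigma=\sqrt2\|Q\|_F$. Then $\zeta$ has a unimodal density, and there is an
absolute constant $c>0$ such that $\PP(\zeta\geq0)\geq c$ and
$\PP(0\leq\zeta\leq1)\geq c/(1+\sigma)$.
\end{lemma}
\begin{proof}
Gamma laws are self-decomposable, and this property is preserved by affine maps
and independent sums. Every self-decomposable law on $\R$ is
unimodal~\cite{Yamazato}, which gives the first assertion.

The variable $Z=\zeta/\sigma$ satisfies $\EE Z=0$, $\EE Z^2=1$ and
$\EE Z^4\leq15$. By H\"older's inequality, $\EE|Z|\geq15^{-1/2}$, so
$\EE Z_+\geq1/8$. The event $Z<1/16$ contributes at most $1/16$ to $\EE Z_+$,
and the event $Z>8$ at most $15/8^3<1/32$. Hence
$\PP(1/16\leq Z\leq8)\geq2^{-8}$, and the same holds for $-Z$. The density of
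$Z$ is thus at least $2^{-11}$ at some point on each side of $[-1/16,1/16]$.
By unimodality, it is at least $2^{-11}$ on this interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-depth}]
Replace $A$ by $\hat A$. Then $\tr A=d$, and the norm and the condition number
of $A$ are at most $\bar\Lambda$. Let $\Gamma\neq0$ satisfy $\tr(A\Gamma)=0$.
If $\tr\Gamma\geq0$, Lemma~\ref{lem-unimodal} gives
$\PP(w\tp\Gamma w\geq0)\geq c$, which is enough for both assertions.

Assume that $\tr\Gamma<0$. Since $\Gamma$ has a positive eigenvalue, the
intermediate value theorem gives $s>0$ such that $A'=(I-s\Gamma)^{-1}$ is
positive definite and $\tr(A'\Gamma)=0$. It follows that $\tr A'=d$ and
$\tr((A')^{-1}A)=d$. Let $\lambda_i$ be the eigenvalues of
$M=A^{-1/2}A'A^{-1/2}$. Since $\sum_i1/\lambda_i=d$, we have
\begin{equation}\label{defdelta}
\delta:=\frac12\log\det M=\frac12\sum_i
\Big(\frac1{\lambda_i}-1+\log\lambda_i\Big)\enspace ,
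\end{equation}
where all the terms are nonnegative. The substitution $w\mapsto(A')^{1/2}w$
yields
\begin{equation}\label{tilt}
\PP(w\tp\Gamma w\geq0)=\frac{e^\delta}{\kappa(A)}
\EE\big[\mathbf 1_{\zeta\geq0}\,e^{-\zeta/2}\big],\qquad
\zeta=w\tp(A'-I)w\enspace .
\end{equation}
The variable $\zeta$ is centered, with standard deviation
$\sigma=\sqrt2\|A'-I\|_F$.

For $\lambda\leq1$, we have $1/\lambda-1+\log\lambda\geq(1-\lambda)^2/2$. Hence
$\|(M-I)_-\|_F^2\leq4\delta$, and $\tr(M-I)_-\leq2\sqrt{d\delta}$. From
$\tr(A(M-I))=0$, we get $\tr(M-I)_+\leq\bar\Lambda\tr(M-I)_-$. Therefore
$\|M-I\|_F\leq C\sqrt{d\delta}$ and $\sigma\leq C\sqrt{d(1+\delta)}$.
By~\eqref{tilt} and Lemma~\ref{lem-unimodal},
\begin{equation}\label{rough}
\PP(w\tp\Gamma w\geq0)\geq\frac{c}{\sqrt d\,\kappa(A)}\,
\frac{e^\delta}{\sqrt{1+\delta}}\enspace ,
\end{equation}
which proves the first assertion.

For the second one, consider any sequence of such matrices $\Gamma$. Passing to
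subsequences, we may assume that $\delta$ tends to infinity or is bounded. In
the first case, \eqref{rough} is sufficient. In the second case,
\eqref{defdelta} shows that the $\lambda_i$ stay in a compact subset of
$(0,\infty)$, and then that $\|M-I\|_F=O(1)$. So $\|A'-I\|=O(1)$ and
$\sigma\sim\sqrt2\|A-I\|_F\to\infty$. By Lyapunov's theorem, $\zeta/\sigma$
converges in law to a standard normal variable, whose density we denote by
$\varphi$. Fix $\eta>0$. By unimodality, the density of $\zeta/\sigma$ on
$[-\eta,\eta]$ is at least the smaller of its averages over $[\eta,2\eta]$ and
$[-2\eta,-\eta]$, hence at least $\varphi(2\eta)-o(1)$. The expectation
in~\eqref{tilt} is thus at least $(2\varphi(2\eta)-o(1))/\sigma$. We conclude by
letting $\eta$ go to zero.
\end{proof}

We now turn to the extreme points of $\A$. Let $\Pi_r$ be the orthogonal
projection on the first $r$ coordinates, and set
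\begin{gather*}
A_r=I+(\Lambda-1)\Pi_r,\qquad\beta_r=\theta\tp\Pi_r\theta,\\
b_r=\frac{\tr(A_r\Pi_r)}{\tr A_r}=\frac{\Lambda r}{\Lambda r+d-r},\qquad
\mu_r=db_r-r=\frac{(\Lambda-1)r(d-r)}{\tr A_r}\enspace .
\end{gather*}
We call $r$ \emph{central} if $|r/d-\tau|\leq d^{-1/4}$, and we set
$r_d=\lceil\tau d\rceil$. For $r$ central and $d$ large, $\beta_r$ has the Beta
density $p_r$ with parameters $r/2$ and $(d-r)/2$, and we define
$\gamma_r=-p_r'(b_r)/p_r(b_r)$ and $a_r=p_r(b_r)/\gamma_r$.

\begin{lemma}\label{lem-beta}
\textup{(i)} We have $\kappa(A_r)\leq S^{d/2}$ for all $r$, and
$\kappa(A_r)\leq S^{d/2}e^{-c\sqrt d}$ if $r$ is not central. Moreover,
$\kappa(A_{r_d})\sim S^{d/2}$.

\textup{(ii)} Uniformly over central $r$, $\mu_r$ and $\gamma_r$ are positive
and of order $d$, and
\[ 2\gamma_rb_r(1-b_r)=\mu_r+O(1),\qquad
\sqrt\pi\,\|\hat A_r-I\|_F\sim\frac1{a_r\kappa(A_r)}\sim R_dS^{-d/2}\enspace . \]
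In particular, $a_{r_d}\sim1/R_d$.

\textup{(iii)} For $r$ central and $d$ large, the density of
$\gamma_r(\beta_r-b_r)$ at any $x\in\R$ is at most $a_re^{-x}$. It is
equivalent to $a_re^{-x}$, uniformly in $r$ and locally uniformly in $x$. In
particular,
\begin{equation}\label{tail}
\PP(\beta_r\geq y)\leq a_re^{-\gamma_r(y-b_r)}\quad\text{for all }y\in\R\enspace .
\end{equation}
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{defg}
\kappa(A_r)=e^{dg(r/d)/2},\qquad g(x)=\log(1+(\Lambda-1)x)-x\log\Lambda\enspace .
\end{equation}
The function $g$ vanishes at $0$ and $1$, and satisfies
$(1-1/\Lambda)^2\leq-g''\leq(\Lambda-1)^2$ on $[0,1]$. Its maximum is
$g(\tau)=\log S$. This gives (i).

A direct computation gives $2\gamma_rb_r(1-b_r)=\mu_r+2-4b_r$ and, with $x=r/d$,
\[ \mu_r=\frac{(\Lambda-1)\,d\,x(1-x)}{1+(\Lambda-1)x},\qquad
\|\hat A_r-I\|_F=\frac{(\Lambda-1)\sqrt{d\,x(1-x)}}{1+(\Lambda-1)x}\enspace . \]
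By Stirling's formula,
\[ b_r(1-b_r)p_r(b_r)\sim\sqrt{\frac{d\,x(1-x)}{4\pi}}
\Big(\frac{b_r}x\Big)^{\frac r2}\Big(\frac{1-b_r}{1-x}\Big)^{\frac{d-r}2}
=\sqrt{\frac{d\,x(1-x)}{4\pi}}\,\frac1{\kappa(A_r)}\enspace . \]
Since $1+(\Lambda-1)\tau=(\Lambda-1)/\log\Lambda$, we get (ii). Finally,
$\log p_r$ is concave, so it lies below its tangent at $b_r$. Its second
derivative is $O(d)=o(\gamma_r^2)$ near $b_r$. This gives (iii).
\end{proof}

Note also that $0<\partial g(x)/\partial\Lambda\leq1$ for $0<x<1$. In
particular, $S$ is strictly increasing in $\Lambda$.

\section{Monotone probabilistic weights of least variance}\label{sec-weights}

For a positive definite matrix $A$, consider the concave problem
\begin{equation}\label{dual}
V(A)=\sup_{B\in\Sy_d}J_A(B),\qquad
J_A(B)=\frac{2\tr(AB)}{\tr A}-\EE\big[(\theta\tp B\theta)_+^2\big]\enspace ,
\end{equation}
and let $V_d(\Lambda)=\sup_{A\in\A}V(A)$.

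\begin{theorem}\label{th-weights}
The supremum in~\eqref{dual} is attained at some matrix $B_A$. For all $d\geq2$
and $\Lambda>1$, the least relative second moment of a weighted scheme, over all
laws of $Y$ and all weights satisfying~\eqref{moments}, is $V_d(\Lambda)$. It is
attained by
\begin{equation}\label{optimal}
Y=\sqrt{\Lambda d}\,\theta,\qquad
\Po_A(y)=\frac{\tr A}{\Lambda d}\,\frac{(y\tp B_Ay)_+}{|y|^2}\enspace .
\end{equation}
The same weights with the Gaussian vector $Y=\sqrt\Lambda\,w$
satisfy~\eqref{moments}, and give $K=(1+2/d)V_d(\Lambda)$. Moreover, for fixed
$\Lambda$,
\[ V_d(\Lambda)\sim2e^{-2}R_d\enspace . \]
\end{theorem}
\begin{proof}
\emph{Construction.} The function $J_A$ is concave and of class $\mathcal C^1$.
It tends to $-\infty$ along every ray from the origin, because a nonzero $B$
either has a positive eigenvalue or satisfies $\tr(AB)<0$. So the closed convex
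set $\{J_A\geq0\}$ is compact, and a maximizer $B_A$ exists. Let
$\rho=(\theta\tp B_A\theta)_+$. The optimality condition is
$\EE[\rho\,\theta\theta\tp]=A/\tr A$. It implies
\begin{equation}\label{rho}
\EE\rho=1,\qquad\EE\rho^2=\frac{\tr(AB_A)}{\tr A}=V(A)\enspace .
\end{equation}
Since $\rho$ is even in $\theta$ and $\tr A\leq\Lambda d$, the
choice~\eqref{optimal} satisfies~\eqref{moments}, with $K=V_d(\Lambda)$. In the
Gaussian case, one uses in addition that $|w|$ is independent of $\theta$, with
$\EE|w|^2=d$ and $\EE|w|^4=d(d+2)$.

\emph{Optimality.} Consider any weighted scheme. Let $\bar Y=Y/|Y|$, with
$\bar Y=0$ if $Y=0$. For $\Gamma\in\Sy_d$, we have
$\tr(A\Gamma)\leq\EE[\Po_A(Y)|Y|^2(\bar Y\tp\Gamma\bar Y)_+]$, because
$\Po_A\geq0$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
\frac{\tr(A\Gamma)}{\tr A}\leq
\Big(K\,\EE\big[(\bar Y\tp\Gamma\bar Y)_+^2\big]\Big)^{1/2}\enspace .
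\end{equation}
Apply this to $UAU\tp$ and $UB_AU\tp$, take the square, and average over $U$.
By~\eqref{rho}, we obtain $V(A)^2\leq KV(A)$. Hence $K\geq V_d(\Lambda)$.

\emph{Asymptotics.} The quantity $V(A)$ is a convex function of $A/\tr A$,
invariant under rotations. Every $A\in\A$ is a convex combination of rotations
of the $A_r$. Hence $V_d(\Lambda)=\max_rV(A_r)$. By~\eqref{rho}, the event
$\rho\geq V(A)$ has probability at least $\alpha(A)$. So
$V(A)=\EE\rho^2\geq V(A)^2\alpha(A)$, and Theorem~\ref{th-depth} gives
\begin{equation}\label{Vupper}
V(A)\leq1/\alpha(A)\leq C\sqrt d\,\kappa(A)\enspace .
\end{equation}
By Lemma~\ref{lem-beta}(i), $V(A_r)=o(R_d)$ uniformly over the ranks that are
not central.

Let $r$ be central. Averaging $B_{A_r}$ over the orthogonal matrices that
commute with $A_r$, we may assume that $\rho=(\lambda\beta_r+\lambda')_+$ for
some reals $\lambda,\lambda'$. Since $\EE[\rho\beta_r]=b_r>\EE\beta_r$ and
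$\EE\rho=1$, $\rho$ is not a nonincreasing function of $\beta_r$. So
$\lambda>0$. Maximizing $J_{A_r}$ first along each ray, we get
\[ V(A_r)=\max_{s>0}\frac{s^2}{\EE[(\gamma_r(\beta_r-b_r)+s)_+^2]}\enspace . \]
By Lemma~\ref{lem-beta}(iii) and dominated convergence, this ratio multiplied by
$a_r$ converges to $s^2e^{-s}/2$, locally uniformly in $s$. The limit has its
maximum $2e^{-2}$ at $s=2$. The ratio is quasi-concave, since its square root is
$s$ divided by a positive convex function. Hence, for $d$ large, its maximum is
attained in $[1,3]$, and $V(A_r)\sim2e^{-2}/a_r$ uniformly over central $r$.
We conclude with Lemma~\ref{lem-beta}(i) and (ii).
\end{proof}

By the same averaging, $B_A$ can be taken diagonal in a basis of eigenvectors of
$A$, so that~\eqref{dual} has only $d$ unknowns. Letting $\Lambda$ vary, we can
also say how far the condition $\Lambda\leq1+2/d$ of~\cite{FTW} can be relaxed
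with a polynomial variance.

\begin{corollary}\label{cor-poly}
Let $\Lambda_d>1$. Then $V_d(\Lambda_d)$ is bounded by a polynomial in $d$ if
and only if $\Lambda_d-1=O(\sqrt{(\log d)/d})$.
\end{corollary}
\begin{proof}
Let $L$ be the density of the centered normal law of covariance $\hat A$ with
respect to the law of $w$. We have $\EE\rho=1$ and $\EE[\rho\,ww\tp]=\hat A$, so
two applications of Jensen's inequality give
\[ \log V(A)\geq\EE[\rho\log\rho]\geq\EE[\rho\log L(w)]=\log\kappa(A)\enspace . \]
For $\Lambda\leq2$, the constant in~\eqref{Vupper} is absolute. In this range,
by~\eqref{defg} and the bounds on $g''$, $\max_r\log\kappa(A_r)$ lies between
two absolute positive multiples of $d(\Lambda-1)^2$. The case $\Lambda>2$
follows since $V_d$ is nondecreasing in $\Lambda$.
\end{proof}

\section{Sample size of monotone schemes for the HJB equation}
\label{sec-points}

We now allow any family $(T_h)_{h>0}$ of operators defined on bounded continuous
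functions. We call it \emph{consistent} if
\[ h^{-1}\big(T_h(\phi+c_h)(x)-\phi(x)-c_h\big)\to\Ha(D^2\phi(x))
\quad\text{as }h\to0\enspace , \]
for all $x$, all smooth compactly supported $\phi$, and all reals $c_h\to0$.
Following~\cite{AF18}, we call it \emph{almost monotone} if there is
$L\geq0$, which may depend on $d$, such that $\phi\leq\phi'$ implies
$T_h(\phi)\leq T_h(\phi')+Lh\sup(\phi'-\phi)$.

We say that $T_h$ \emph{reads} a set $Z\subset\R^d$ at $(\phi,x)$ if
$T_h(\phi')(x)=T_h(\phi)(x)$ whenever $\phi'=\phi$ on a neighborhood of $Z$. The
scheme \emph{uses at most $N$ points} if, for all $h$, $\phi$ and $x$, it reads
some set with at most $N$ elements. The points may thus be chosen adaptively.
The scheme may also use any local information at these points, such as
derivatives, or the quadratic form that is active in a max-plus expansion.

A family of vectors $z_1,\dots,z_N$ is \emph{admissible} if every $A\in\A$ is a
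nonnegative combination of the $z_jz_j\tp$. By Farkas' lemma, this fails if and
only if there exists $\Gamma\in\Sy_d$ such that
\begin{equation}\label{farkas}
\Ha(\Gamma)>0\quad\text{and}\quad z_j\tp\Gamma z_j\leq0\ \text{ for all }j\enspace .
\end{equation}
For linear finite differences, the next lemma is the classical cone condition
of~\cite{MW,BZ}.

\begin{lemma}\label{lem-cone}
\textup{(i)} If the unit vectors $z_1,\dots,z_N$ form an admissible family,
there is a monotone consistent scheme which reads the $2N+1$ points $x$ and
$x\pm\sqrt{\Lambda dh}\,z_j$.

\textup{(ii)} If an almost monotone consistent scheme reads, at $(0,0)$ and for
all $h$, a subset of the lines spanned by unit vectors $z_1,\dots,z_N$, then
these vectors form an admissible family.

\textup{(iii)} If an almost monotone consistent scheme uses at most $N$ points,
there is an admissible family of $N$ vectors.
\end{lemma}
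\begin{proof}
For (i), write $A=\sum_jc_j(A)z_jz_j\tp$ with $c_j(A)\geq0$, so that
$\sum_jc_j(A)\leq\Lambda d$. With $\ell=\sqrt{\Lambda dh}$, take
\[ T_h(\phi)(x)=\phi(x)+\sup_{A\in\A}\sum_j\frac{c_j(A)}{2\Lambda d}
\big(\phi(x+\ell z_j)+\phi(x-\ell z_j)-2\phi(x)\big)\enspace . \]

For (ii) and (iii), let $Z_h$ be the set read at $(0,0)$. In case (iii), $Z_h$
lies on the lines spanned by $N$ unit vectors. We restrict $h$ to a sequence
tending to $0$ along which these vectors converge, and we call their limits
$z_1,\dots,z_N$. In both cases, suppose that~\eqref{farkas} holds. Subtracting a
small multiple of $I$ from $\Gamma$, we make all the inequalities strict. Then
$q_\Gamma\leq0$ on $Z_h$ for $h$ small.

Let $\phi=\chi(\cdot/\eps)q_\Gamma$, where $\chi\geq0$ is smooth, compactly
supported and equal to $1$ near $0$. The function $(\phi-h^2)_+$ vanishes near
$Z_h$, so $T_h((\phi-h^2)_+)(0)=T_h(0)(0)=o(h)$ as $h\to0$. Consistency and
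almost monotonicity give
\[ h\Ha(\Gamma)+o(h)=T_h(\phi-h^2)(0)\leq o(h)+Lh(\sup|\phi|+h^2)\enspace . \]
Since $\sup|\phi|=O(\eps^2)$, this contradicts $\Ha(\Gamma)>0$ when $\eps$ is
small.
\end{proof}

The directions of a sample of Brownian increments therefore support a monotone
consistent scheme exactly when they form an admissible family.

\begin{theorem}\label{th-threshold}
Fix $\Lambda>1$ and $0<\eps<1$. As $d\to\infty$, the probability that $N$
independent standard normal vectors form an admissible family tends to $1$ if
$N\geq\frac{1+\eps}2n_dR_d\log d$, and to $0$ if
$N\leq\frac{1-\eps}2n_dR_d\log d$.
\end{theorem}

We need two known results. The first is Szarek's estimate of the entropy of
Grassmannians~\cite{Szarek}, see also~\cite{Pajor}. Let $0<r<d$,
$k=\min(r,d-r)$ and $0<s<1$. Consider the least size of a net of the set of
orthogonal projections of rank $r$, either with radius $s$ for $\|\cdot\|$, or
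with radius $s\sqrt k$ for $\|\cdot\|_F$. In both cases, it lies between
$(c/s)^{r(d-r)}$ and $(C/s)^{r(d-r)}$, where $c$ and $C$ are absolute constants.

The second is~\cite[Lemma~12]{HLO}. Let $X$ be any random vector in a space of
dimension $D$, and let $x$ be a point of Tukey depth at least $\alpha>0$. The
probability that $x$ is outside the convex hull of $N$ independent copies of $X$
is at most $g_N$, where $g_N=1$ for $N\leq D$, and
$g_N=\min\{1,\frac{N(1-\alpha)}{N-D}g_{N-1}\}$ for $N>D$. When $N\alpha\geq3D$,
iterating from $m=D+\lceil D/\alpha\rceil\leq3D/\alpha$ gives
\begin{equation}\label{HLO}
g_N\leq e^{-\alpha(N-m)}\exp\Big(\sum_{j=m+1}^N\frac D{j-D}\Big)
\leq\Big(\frac{e^3N\alpha}D\Big)^De^{-N\alpha}\enspace .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th-threshold}]
Let $\theta_1,\dots,\theta_N$ be the directions of the sample.

\emph{Above the threshold.} We use the familiar fact that a net of radius
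$\sqrt\eta$ approximates a curved convex hull within $O(\eta)$. Set
\[ \Lambda'=\Lambda+\frac1{d\log d},\qquad
\eta=\frac{\Lambda'-\Lambda}{(\Lambda+1)(\Lambda'-1)}\enspace . \]
For $1\leq r\leq d$, let $\mathcal N_r$ be a net of radius $\sqrt\eta$, for
$\|\cdot\|$, of the projections of rank $r$. We choose it with at most
$\exp((\frac12+o(1))r(d-r)\log d)$ elements.

Let $\Ha(\Gamma)>0$. Let $\Pi$ be the projection on the range of $\Gamma_+$ and
$r$ its rank, and let $\Pi'\in\mathcal N_r$ satisfy
$\|\Pi-\Pi'\|\leq\sqrt\eta$. For a unit vector $x$, we have
$x\tp\Pi'x=1-|(\Pi-\Pi')x|^2\geq1-\eta$ if $\Pi x=x$, and
$x\tp\Pi'x=|(\Pi-\Pi')x|^2\leq\eta$ if $\Pi x=0$. Hence the matrix
$A'=I+(\Lambda'-1)\Pi'$ satisfies
\begin{align*}
\tr(A'\Gamma)&\geq(\Lambda'-\eta(\Lambda'-1))\tr\Gamma_+
-(1+\eta(\Lambda'-1))\tr\Gamma_-\\
&=2(1+\eta(\Lambda'-1))\Ha(\Gamma)>0\enspace .
\end{align*}
In view of~\eqref{farkas}, the sample is admissible as soon as $A'/\tr A'$ is in
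the convex hull of the $\theta_j\theta_j\tp$ for all $\Pi'$ in all the nets.

By~\eqref{defg} and $\partial g/\partial\Lambda\leq1$, we have
$\kappa(A')\leq(1+o(1))\kappa(A_r)$. Also
$\|\hat A'-I\|_F=\|\hat A_r-I\|_F+o(1)$. Theorem~\ref{th-depth} and
Lemma~\ref{lem-beta} then give $\alpha(A')\geq(1-o(1))/R_d$ uniformly over
central $r$, and $\alpha(A')\geq d/R_d$ for the other ranks when $d$ is large.
Apply~\eqref{HLO} with these lower bounds as $\alpha$, and with $D=d(d+1)/2$.
Since $N\alpha/D\to\infty$, the right-hand side is $\exp(-(1-o(1))N\alpha)$. For
central $r$, we have $r(d-r)\sim n_d$. The probability of failure is therefore
at most
\[ d\exp\Big(\Big(\frac12-\frac{1+\eps}2+o(1)\Big)n_d\log d\Big)
+d\exp\big(Cd^2\log d-cd^3\log d\big)\to0\enspace . \]

\emph{Below the threshold.} Let $r=r_d$ and $\kappa=\kappa(A_r)$. Choose a
maximal family $\mathcal F$ of projections of rank $r$ whose mutual Frobenius
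distances are at least $\log d$. It is a net of radius $\log d$, so
$\#\mathcal F\geq\exp((\frac12-o(1))n_d\log d)$. For $\Pi\in\mathcal F$, set
$A_\Pi=I+(\Lambda-1)\Pi$, and let $C_\Pi$ be the set of unit vectors $z$ such
that $z\tp\Pi z\geq b_r$. We have $\tr(A_\Pi\Pi)/\tr A_\Pi=b_r$, so an
admissible sample meets every $C_\Pi$. These sets have the same probability
$a$, and $a\leq a_r\sim1/R_d$ by~\eqref{tail}.

Let $\Pi\neq\Pi'$ be in $\mathcal F$, and let $Q$ and $Q'$ be the inverses of
$\hat A_\Pi$ and $\hat A_{\Pi'}$. The matrix $I-Q$ is a positive multiple of
$\Pi-b_rI$, and similarly for $Q'$. By Markov's inequality,
\[ \PP(\theta\in C_\Pi\cap C_{\Pi'})\leq\EE\,e^{w\tp(2I-Q-Q')w/4}
=\det\Big(\frac{Q+Q'}2\Big)^{-1/2}\enspace . \]
We have $\det Q=\det Q'=\kappa^2$ and $\|Q-Q'\|_F\geq(1-1/\Lambda)\log d$.
Moreover, $Q$ and $Q'$ are positive definite and at most $\Lambda I$. On the set
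of such matrices, $\log\det$ is strongly concave for $\|\cdot\|_F$, with modulus
$\Lambda^{-2}$. So the above probability is at most
$a'=\kappa^{-1}e^{-c\log^2d}$, and $Na'\to0$.

Let $\nu$ be the number of sets $C_\Pi$ missed by the sample. Then
$\EE\nu=\#\mathcal F\,(1-a)^N\to\infty$. Two given sets are both missed with
probability at most $(1-2a+a')^N\leq(1+o(1))(1-a)^{2N}$. Hence
$\EE\nu^2\leq\EE\nu+(1+o(1))(\EE\nu)^2$, and $\PP(\nu>0)\to1$.
\end{proof}

The next result shows that independent sampling is optimal up to the logarithm.

\begin{theorem}\label{th-lower}
For fixed $\Lambda>1$, every admissible family has at least
$(\frac1{2e}-o(1))n_dR_d$ elements.
\end{theorem}

Since an admissible family meets all the sets $C_\Pi$, averaging over $\Pi$
gives the bound $(1-o(1))R_d$. To gain the factor $n_d$, we deform $\Pi$ by the
process of~\cite{LM,Klartag}.

\begin{lemma}\label{lem-walk}
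Let $\ell_1,\dots,\ell_N$ be vectors of a Euclidean space of dimension $n$, and
let $y_1,\dots,y_N$ and $s_*$ be positive numbers. Let $B$ be a standard
Brownian motion in this space, and $\xi$ a standard normal variable. There is a
random vector $X$ such that $\langle\ell_j,X\rangle\leq y_j$ for all $j$,
$\EE f(X)\leq\EE f(B_{s_*})$ for all nonnegative convex $f$, and
\[ \EE|X|^2\geq ns_*-2\int_0^{s_*}\sum_j
\PP\big(|\ell_j|\sqrt s\,\xi\geq y_j\big)\,ds\enspace . \]
\end{lemma}
\begin{proof}
Let $X_0=0$ and $dX_s=P_s\,dB_s$. Here $P_s$ is the orthogonal projection on
$\{\ell_j\mid j\in J_s\}^\perp$, and $J_s$ is the set of indices $j$ for which
$\langle\ell_j,X\rangle$ has reached $y_j$ by time $s$. This process is built in
at most $N+1$ stages, and it never violates a constraint. Take $X=X_{s_*}$. By
It\^o's isometry, $\EE|X|^2\geq\int_0^{s_*}(n-\EE\,\#J_s)\,ds$.

The continuous martingale $\langle\ell_j,X_s\rangle$ has quadratic variation at
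most $|\ell_j|^2s$. Writing it as a time-changed Brownian motion and using the
reflection principle, we get
$\PP(j\in J_s)\leq2\PP(|\ell_j|\sqrt s\,\xi\geq y_j)$.

Finally, let $B'$ be an independent copy of $B$. By L\'evy's characterization,
$X_s+\int_0^s(I-P_u)\,dB'_u$ is a standard Brownian motion. Its conditional
expectation given $B$ is $X_s$, so Jensen's inequality gives the assertion
on $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
Let $z_1,\dots,z_N$ be an admissible family of unit vectors. Take $r=r_d$ and
$n=r(d-r)$, and drop the index $r$ from $a_r,b_r,\gamma_r,\mu_r$. We have to
show that $Na\geq(\frac1{2e}-o(1))n$, so we may assume that $Na\leq n$.

\emph{Step 1: a consequence of admissibility.} The family $(Uz_j)$ is also
admissible. Write $Uz_j=(u_j,v_j)\in\R^r\times\R^{d-r}$, and set
$\beta^j=|u_j|^2$ and $\ell_j=2u_jv_j\tp$. Each $\beta^j$ has the law of
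$\beta_r$, and $\|\ell_j\|_F^2=4\beta^j(1-\beta^j)\leq1$. Given an
$r\times(d-r)$ matrix $X$ with singular values $s_i$, consider
\[ M=\begin{pmatrix}I_r&X\\X\tp&0\end{pmatrix}\enspace . \]
Its trace is $r$. By the singular value decomposition, the sum of its $r$
largest eigenvalues is $r+\sum_i\lambda_i$, where $\lambda_i\geq0$ solves
$\lambda_i+\lambda_i^2=s_i^2$. In particular, $\lambda_i\geq s_i^2-s_i^4$.

Let $\Pi$ be the projection on the corresponding eigenvectors, and let
$A=I+(\Lambda-1)\Pi$. Then $\tr(AM)/\tr A=b+\frac\mu n\sum_i\lambda_i$. Since
$A/\tr A$ is a convex combination of the $Uz_j(Uz_j)\tp$, we obtain, for
every $X$,
\begin{equation}\label{cover}
\max_j\big(\beta^j+\langle\ell_j,X\rangle\big)\geq
b+\frac\mu n\Big(\|X\|_F^2-\tr\big((XX\tp)^2\big)\Big)\enspace .
\end{equation}

\emph{Step 2: choice of $X$.} Set
\[ s_*=\frac{4\log d}{\gamma\mu},\qquad b^*=b+\mu s_*-\frac1\gamma\enspace , \]
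so that $s_*=O(d^{-2}\log d)$ and $0<b^*-b=O(d^{-1}\log d)$. Let $\Ev$ be the
event that $\beta^j<b^*$ for all $j$. By~\eqref{tail},
$1-\PP(\Ev)\leq eNa\,d^{-4}\to0$. On $\Ev$, and conditionally on $U$, let $X$ be
given by Lemma~\ref{lem-walk} with $y_j=b^*-\beta^j$. Outside $\Ev$, let $X=0$.

The function $X\mapsto\tr((XX\tp)^2)$ is convex, and its expectation at
$B_{s_*}$ is $n(d+1)s_*^2$. On $\Ev$, the left-hand side of~\eqref{cover} is at
most $b^*$. Taking expectations, we get
\begin{equation}\label{Xupper}
\EE\|X\|_F^2\leq\Big(ns_*-\frac n{\gamma\mu}\Big)\PP(\Ev)+n(d+1)s_*^2\enspace .
\end{equation}
In the other direction, Lemma~\ref{lem-walk} gives
\begin{equation}\label{Xlower}
\EE\|X\|_F^2\geq ns_*\PP(\Ev)-2N\int_0^{s_*}\omega(s)\,ds\enspace ,
\end{equation}
where, $\xi$ being independent of $\beta_r$,
\[ \omega(s)=\PP\big(0<b^*-\beta_r\leq2\sqrt{\beta_r(1-\beta_r)s}\;\xi\big)
\enspace . \]

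\emph{Step 3: estimate of $\omega$.} Let $\eta=d^{-1/4}$ and
$\sigma^2=4b(1-b)+4\eta$. The event $\beta_r<b-\eta$ contributes at most
$e^{-\eta^2/(2s_*)}\leq e^{-cd^{3/2}/\log d}$ to $\omega(s)$. This is
$o(ad^{-4})$, because $a\geq e^{-Cd}$. If $b-\eta\leq\beta_r<b^*$ and $d$ is
large, then $4\beta_r(1-\beta_r)\leq\sigma^2$. By~\eqref{tail}, this case
contributes at most
\[ \PP(\beta_r\geq b^*-\sigma\sqrt s\,\xi)\leq
a\exp\big(1-\gamma\mu s_*+\gamma^2\sigma^2s/2\big)\enspace . \]
By Lemma~\ref{lem-beta}(ii),
$\gamma^2\sigma^2s/2=\gamma s(\mu+O(1)+2\gamma\eta)=\gamma\mu s+o(1)$, uniformly
for $s\leq s_*$. Since $e^{-\gamma\mu s_*}=d^{-4}$, we conclude that
\[ \omega(s)\leq(e+o(1))\,a\,e^{-\gamma\mu(s_*-s)},\qquad
\int_0^{s_*}\omega(s)\,ds\leq\frac{(e+o(1))\,a}{\gamma\mu}\enspace . \]
Comparing~\eqref{Xupper} with~\eqref{Xlower} and multiplying by $\gamma\mu$, we
find
\[ n\PP(\Ev)\leq(2e+o(1))Na+n(d+1)\gamma\mu s_*^2\enspace . \]
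The last term is $O(nd^{-1}\log^2d)=o(n)$, which ends the proof.
\end{proof}

A splitting method can reach exponentially many points with few operations per
node, so Lemma~\ref{lem-cone} does not bound its cost. To treat such methods, we
call \emph{staged} an operator $\phi\mapsto\phi_J$ of the form
\begin{equation}\label{staged}
\phi_0=\phi,\qquad
\phi_j(x)=G_j\Big(\big(\phi_{i(e)}(x+y_e)\big)_{e\in E_j}\Big),\quad
j=1,\dots,J\enspace .
\end{equation}
Here the $E_j$ are disjoint finite sets, $y_e\in\R^d$, and $i(e)<j$ for
$e\in E_j$. Each map $G_j:\R^{E_j}\to\R$ is nondecreasing and commutes with the
addition of a constant. Averages, maxima and minima are examples of such maps.
The \emph{size} of the operator is $\sum_j\#E_j$.

\begin{corollary}\label{cor-lower}
Fix $\Lambda>1$. We have $N\geq(\frac1{2e}-o(1))n_dR_d$ in each of the following
cases.

\textup{(i)} Some almost monotone consistent scheme uses at most $N$ points.

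\textup{(ii)} For some $h>0$, a staged operator $T_h$ of size $N$ satisfies, for
all $p\in\R^d$ and $\Gamma\in\Sy_d$,
\begin{equation}\label{exact}
T_h\big(x\mapsto p\cdot x+\eps q_\Gamma(x)\big)(0)=\eps h\Ha(\Gamma)+o(\eps)
\quad\text{as }\eps\to0^+\enspace .
\end{equation}
\end{corollary}

Condition~\eqref{exact} holds if $T_h$ is exact on quadratic functions. By
scaling, it also holds for a consistent scheme in which the $G_j$ are positively
homogeneous and independent of $h$, and the $y_e$ are proportional to $\sqrt h$.

\begin{proof}
By Theorem~\ref{th-lower}, it is enough to find an admissible family of $N$
vectors. In case (i), this is Lemma~\ref{lem-cone}(iii).

In case (ii), take first $\phi(x)=p\cdot x$. Then $\phi_j(x)=p\cdot x+f_j(p)$,
where
\[ f_0=0,\qquad f_j(p)=G_j\big((p\cdot y_e+f_{i(e)}(p))_{e\in E_j}\big)\enspace . \]
The $G_j$ are nonexpansive for the sup-norm. So the $f_j$ are Lipschitz
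continuous, and letting $\eps\to0$ in~\eqref{exact} gives $f_J=0$. By
Rademacher's theorem, we can fix a point $p$ at which all the $f_j$ are
differentiable. Set $m_j=Df_j(p)$, and $z_e=y_e+m_{i(e)}-m_j$ for $e\in E_j$.

Suppose that $z_e\tp\Gamma z_e\leq0$ for all $e$, and take now
$\phi(x)=p\cdot x+\eps q_\Gamma(x)$. We claim that, for each $j$ and each fixed
$x$,
\begin{equation}\label{claim}
\phi_j(x)\leq p\cdot x+f_j(p)+\eps q_\Gamma(x+m_j)+o(\eps)\enspace .
\end{equation}
This is clear for $j=0$. Assume it for the indices less than $j$. Let
$x'=x+m_j$ and $p'=p+\eps\Gamma x'$. For $e\in E_j$ and $i=i(e)$, we have
\[ q_\Gamma(x+y_e+m_i)=q_\Gamma(x'+z_e)\leq q_\Gamma(x')+\Gamma x'\cdot z_e
\enspace , \]
and $f_i(p')=f_i(p)+\eps\Gamma x'\cdot m_i+o(\eps)$. Hence
\[ \phi_i(x+y_e)\leq\big[p'\cdot y_e+f_i(p')\big]+p\cdot x+\eps q_\Gamma(x')
-\eps\Gamma x'\cdot m_j+o(\eps)\enspace . \]
Applying $G_j$ replaces the bracket by
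$f_j(p')=f_j(p)+\eps\Gamma x'\cdot m_j+o(\eps)$, which proves~\eqref{claim}.

For $j=J$ and $x=0$, \eqref{claim} and~\eqref{exact} give $\Ha(\Gamma)\leq0$. So
\eqref{farkas} has no solution, and the family $(z_e)$ is admissible.
\end{proof}

\section{Sampling in the probabilistic max-plus method}\label{sec-maxplus}

The algorithm of~\cite{AF17,AF18} draws a new sample of increments at each time
step. Errors might then average out over time, although no single step is
consistent. To examine this, consider the iterations
\begin{equation}\label{renew}
v^h(t,x)=\sup_u\sum_{j=1}^Np_{t,u,j}\,v^h(t+h,x+y_{t,j}),\qquad
v^h(T,\cdot)=\psi\enspace ,
\end{equation}
where $T/h$ is an integer, $u$ ranges over any set, $p_{t,u,j}\geq0$,
$\sum_jp_{t,u,j}=1$ and $\sum_jp_{t,u,j}y_{t,j}=0$. The points and weights do
not depend on $x$ or $\psi$. They are otherwise arbitrary, and no consistency is
assumed.

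The algorithm also allows several uncontrolled simulations, each control being
assigned to one of them. We say that a random vector $Y$ \emph{serves $A$ at
level $K$} if some weight $\Po\geq0$ satisfies $\EE[\Po(Y)YY\tp]=A$ and
$\EE[\Po(Y)^2|Y|^4]\leq K(\tr A)^2$.

For $\psi=q_\Gamma$, It\^o's formula shows that the value function is
$v(t,x)=q_\Gamma(x)+(T-t)\Ha(\Gamma)$. When $\|\Gamma\|\leq1$, we thus have
$|v(0,0)|\leq\Lambda Td/2$.

\begin{theorem}\label{th-robust}
Let $1<\Lambda_0<\Lambda$. There exist $c>0$ and $d_0$, depending only on
$\Lambda_0$ and $\Lambda$, such that the following holds for $d\geq d_0$.

\textup{(i)} For every $h$ and every iteration~\eqref{renew} with
$N\leq S(\Lambda_0)^{d/2}$, there exists $\psi=q_\Gamma$ with $\|\Gamma\|\leq1$
such that $|v^h(0,0)-v(0,0)|\geq cTd$.

\textup{(ii)} If every $A\in\A$ is served at level $S(\Lambda_0)^{d/2}$ by one
of the random vectors $Y_1,\dots,Y_L$, then $L\geq e^{cd^2}$.
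\end{theorem}
\begin{proof}
Fix $\Lambda_1\in(\Lambda_0,\Lambda)$. Let $r$ and $b'$ be the quantities $r_d$
and $b_{r_d}$ associated with $\Lambda_1$, and let $\Gamma=\Pi_r-b'I$. We keep
the notation $A_r$ and $b_r$ for the parameter $\Lambda$. Set
$\Gamma_U=U\Gamma U\tp$ and $A_U=UA_rU\tp$. Then $\|\Gamma_U\|\leq1$, and there
is $c_0>0$ such that, for $d$ large,
\begin{equation}\label{gap}
\tr(A_U\Gamma_U)/\tr A_U=b_r-b'\geq2c_0\enspace .
\end{equation}
By Lemma~\ref{lem-beta} applied with $\Lambda_1$, and since $S$ is strictly
increasing, every unit vector $z$ satisfies
\begin{equation}\label{rare}
\PP(z\tp\Gamma_Uz\geq0)\leq S(\Lambda_1)^{-d/2}
=o\big(S(\Lambda_0)^{-d/2}\big)\enspace .
\end{equation}

(i) Since the weights are centered, the iteration~\eqref{renew} with
$\psi=q_{\Gamma'}$ gives
\[ v^h(0,0)=\sum_tF_t(\Gamma'),\qquad
F_t(\Gamma')=\sup_u\sum_jp_{t,u,j}\,q_{\Gamma'}(y_{t,j})\enspace . \]
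If $\sum_tF_t(I)>\Lambda Td$, the error for $\psi=q_I$ is at least
$\Lambda Td/2$. Otherwise, note that $F_t(\Gamma_U)\leq F_t(I)$, and that
$F_t(\Gamma_U)\leq0$ unless $y_{t,j}\tp\Gamma_Uy_{t,j}>0$ for some $j$.
By~\eqref{rare},
\[ \EE\sum_tF_t(\Gamma_U)\leq\Lambda Td\,N\,S(\Lambda_1)^{-d/2}=o(Td)\enspace . \]
On the other hand, $T\Ha(\Gamma_U)\geq c_0Td$ for all $U$, by~\eqref{gap}. So
some $U$ gives an error of at least $c_0Td/2$.

(ii) Let $K=S(\Lambda_0)^{d/2}$. Let $\Omega_l$ be the set of $U\in SO(d)$ such
that $K\,\EE[(\bar Y_l\tp\Gamma_U\bar Y_l)_+^2]\leq c_0^2$, the expectation
being over $Y_l$. By~\eqref{rare} and Markov's inequality, $\Omega_l$ has
measure at least $1/2$ for $d$ large. Suppose that $Y_l$ serves $A_{U'}$ at
level $K$, and let $U\in\Omega_l$. Inequality~\eqref{CS} applies and gives
$\tr(A_{U'}\Gamma_U)/\tr A_r\leq c_0$. Together with~\eqref{gap}, this yields
\[ c_0d\leq\tr\big((A_U-A_{U'})\Gamma_U\big)\leq2\Lambda\sqrt d\,\|U-U'\|_F
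\enspace . \]
So $U'$ is at distance at least $s=c_0\sqrt d/(2\Lambda)$ from $\Omega_l$.

By the concentration inequality of Gromov and Milman~\cite{GM}, the elements of
$SO(d)$ at Frobenius distance at least $s$ from a set of measure at least $1/2$
form a set of measure at most $Ce^{-c'ds^2}$, where $C$ and $c'$ are absolute
constants. Here $L$ such sets cover $SO(d)$, so $L\geq C^{-1}e^{c'ds^2}$.
\end{proof}

\begin{remark}
Theorem~\ref{th-robust} isolates the sampling of the increments. It is not an
error estimate for the full algorithm of~\cite{AF18}, whose empirical weights
need not be centered and whose regression step need not be monotone.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AF17} M.~Akian and E.~Fodjo.
From a monotone probabilistic scheme to a probabilistic max-plus algorithm for
solving Hamilton-Jacobi-Bellman equations. arXiv:1709.09049, 2017.

\bibitem{AF18} M.~Akian and E.~Fodjo.
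Probabilistic max-plus schemes for solving Hamilton-Jacobi-Bellman equations.
arXiv:1801.01780, 2018.

\bibitem{AS} G.~Aubrun and S.~Szarek.
Dvoretzky's theorem and the complexity of entanglement detection.
\emph{Discrete Analysis}, 2017. arXiv:1510.00578.

\bibitem{BS} G.~Barles and P.~E. Souganidis.
Convergence of approximation schemes for fully nonlinear second order equations.
\emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{BZ} J.~F. Bonnans and H.~Zidani.
Consistency of generalized finite difference schemes for the stochastic HJB
equation. \emph{SIAM J. Numer. Anal.}, 41:1008--1021, 2003.

\bibitem{CFR} H.~S.~M. Coxeter, L.~Few, and C.~A. Rogers.
Covering space with equal spheres. \emph{Mathematika}, 6:147--157, 1959.

\bibitem{FTW} A.~Fahim, N.~Touzi, and X.~Warin.
A probabilistic numerical method for fully nonlinear parabolic PDEs.
\emph{Ann. Appl. Probab.}, 21:1322--1364, 2011.

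\bibitem{Fawzi} H.~Fawzi.
On polyhedral approximations of the positive semidefinite cone.
arXiv:1811.09649, 2018.

\bibitem{GM} M.~Gromov and V.~D. Milman.
A topological application of the isoperimetric inequality.
\emph{Amer. J. Math.}, 105:843--854, 1983.

\bibitem{GZZ} W.~Guo, J.~Zhang, and J.~Zhuo.
A monotone scheme for high-dimensional fully nonlinear PDEs.
\emph{Ann. Appl. Probab.}, 25:1540--1580, 2015.

\bibitem{HLO} S.~Hayakawa, T.~Lyons, and H.~Oberhauser.
Estimating the probability that a given vector is in the convex hull of a random
sample. \emph{Probab. Theory Related Fields}, 185:705--746, 2023.
Numbering as in arXiv:2101.04250.

\bibitem{Klartag} B.~Klartag.
Lattice packing of spheres in high dimensions using a stochastically evolving
ellipsoid. arXiv:2504.05042, 2025.

\bibitem{Kocan} M.~Kocan.
Approximation of viscosity solutions of elliptic partial differential equations
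on minimal grids. \emph{Numer. Math.}, 72:73--92, 1995.

\bibitem{LM} S.~Lovett and R.~Meka.
Constructive discrepancy minimization by walking on the edges.
\emph{SIAM J. Comput.}, 44:1573--1582, 2015.

\bibitem{MW} T.~S. Motzkin and W.~Wasow.
On the approximation of linear elliptic differential equations by difference
equations with positive coefficients. \emph{J. Math. Physics}, 31:253--259, 1953.

\bibitem{Pajor} A.~Pajor.
Metric entropy of the Grassmann manifold. In \emph{Convex Geometric Analysis},
MSRI Publications 34, pages 181--188. Cambridge University Press, 1999.

\bibitem{Reisinger} C.~Reisinger.
The non-locality of Markov chain approximations to two-dimensional diffusions.
arXiv:1605.06348, 2016.

\bibitem{Rogers} C.~A. Rogers.
A note on coverings. \emph{Mathematika}, 4:1--6, 1957.

\bibitem{Specht} W.~Specht.
Zur Theorie der elementaren Mittel. \emph{Math. Z.}, 74:91--98, 1960.

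\bibitem{Szarek} S.~J. Szarek.
Nets of Grassmann manifold and orthogonal group. In \emph{Proceedings of
Research Workshop on Banach Space Theory (Iowa City, 1981)}, pages 169--185.
University of Iowa, 1982.

\bibitem{Yamazato} M.~Yamazato.
Unimodality of infinitely divisible distribution functions of class $L$.
\emph{Ann. Probab.}, 6:523--531, 1978.

\end{thebibliography}

\end{document}
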